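\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\oi}[1]{\left]#1\right[}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\fix}{Fix}

\title{Two-point intersection property and existence for quasi-equilibrium problems without joint closedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The existence theorem of Cotrina and Svensson for quasi-equilibrium problems is improved in two directions. First, joint closedness of the set $\{f\leq0\}$ is removed on open convex subsets of Fr\'echet spaces, by means of a sign condition on triangles. This condition is necessary and sufficient in a classical class of bifunctions. Second, under a weak form of semi-strict quasi-convexity, the star finite intersection property is needed only for pairs of points, in finite dimension and in two infinite-dimensional settings. Counterexamples delimit both results, and two applications are given.

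\bigskip
\noindent{\bf Keywords:} Quasi-equilibrium problem, Finite intersection property, Upper sign property, Generalized monotonicity

\bigskip
\noindent{\bf MSC (2020):} 47J20, 49J35, 54C65
\end{abstract}

\section{Introduction}

Let $C$ be a non-empty subset of a real Hausdorff locally convex space $X$, let $f:X\times X\to\R$ be a bifunction and let $K:C\tos C$ be a set-valued map. The \emph{quasi-equilibrium problem} asks for
\begin{align}\label{QEP}
x\in K(x)\mbox{ with }f(x,y)\geq0\mbox{ for every }y\in K(x).\tag{QEP}
\end{align}
For constant $K$ this is the equilibrium problem of Blum and Oettli \cite{BO}. Its \emph{Minty} counterpart asks for
\begin{align}\label{MQEP}
x\in K(x)\mbox{ with }f(y,x)\leq0\mbox{ for every }y\in K(x).\tag{MQEP}
\end{align}

Cotrina and Svensson \cite[Theorem 5.1]{CS} solved \eqref{QEP} on a compact convex set $C$ under four assumptions:
\begin{enumerate}
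\item[(H1)] $K$ is closed and lower semicontinuous, with non-empty convex values;
\item[(H2)] on $C$, $f$ has the upper sign property and the star finite intersection property (fip$^*$);
\item[(H3)] $M:=\{(x,y)\in C\times C:~f(x,y)\leq0\}$ is closed;
\item[(H4)] $\{y\in C:~f(x,y)\leq0\}$ is convex for every $x\in C$.
\end{enumerate}

The closest earlier results concern properly quasi-monotone bifunctions on $\R^n$. Aussel, Cotrina and Iusem \cite[Theorem 4.5]{ACI} use closedness conditions in each variable separately, but every $K(x)$ must have interior points. In \cite[Theorem 4.5]{CZ} and \cite[Theorem 3.1]{CHS} the map $x\mapsto\{y\in K(x):f(y,x)>0\}$ is assumed lower semicontinuous, and for moving constraints this is verified through (H3) or through interior points. For weakly compact sets in Banach spaces, existence was obtained in \cite{BKP,KS} under pseudo-monotonicity in the sense of Brezis, which is a continuity condition.

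We ask how much of (H3) and of the fip$^*$ is really needed. Theorem \ref{main} contains the theorem of \cite{CS}. It shows that, if the assumptions on $f$ hold on an open convex set containing $C$ in a Fr\'echet space, then closedness in the second variable and a \emph{triangular} upper sign property are enough. The set $C$ may be only weakly compact, and the values of $K$ may have empty interior. For pseudo-monotone bifunctions with the upper sign property that are lower semicontinuous and semi-strictly quasi-convex in the second variable, the triangular property is equivalent to solvability for all $K$ (Theorem \ref{exact}).

Theorem \ref{two} concerns the number of points in the fip$^*$. If the other assumptions of \cite{CS} are kept, exactly $n+1$ points are needed in dimension $n\geq2$. If a weak form of semi-strict quasi-convexity is added, two points suffice in every finite dimension. They also suffice on metrizable compact sets when $f(x,\cdot)$ is upper semicontinuous, and in the Fr\'echet setting above. The two-point property is weaker than both the fip$^*$ and quasi-monotonicity.

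Section \ref{prel} collects notation and classical tools. The new properties are defined in Section \ref{props}, and Section \ref{cones} studies a family of cones attached to $f$. Section \ref{qep} contains the main results and the counterexamples. Section \ref{appl} treats quasi-optimisation and generalized Nash equilibria.

\section{Preliminaries and notations}\label{prel}

For $S\subset X$ we write $\co(S)$, $\Int(S)$ and $\overline S$ for the convex hull, the interior and the closure, and $\cone(S)$ for the smallest convex cone containing $S\cup\{0\}$. The \emph{open triangle} with vertices $x,y,z$, possibly degenerate, is
\[
\Delta(x,y,z):=\{\alpha x+\beta y+\gamma z:~\alpha,\beta,\gamma>0,~\alpha+\beta+\gamma=1\},
\]
and $\oi{x,y}:=\Delta(x,y,y)$. A Fr\'echet space is a complete metrizable locally convex space.

From now on $D\subset X$ is convex, and $C\subset D$ is non-empty, convex and weakly compact. The choice $D=C$ is allowed. For $x\in D$ we put
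\[
F_x:=\{y\in D:f(x,y)\leq0\},\quad P_x:=\{w\in D:f(w,x)>0\},\quad Q_x:=\cone(P_x-x).
\]
Thus $w\in P_x$ if and only if $x\notin F_w$. A set $S\subset D$ is \emph{radially closed} if $a,b\in D$ and $\oi{a,b}\subset S$ imply $a\in S$.

A quasi-convex function $h$ is \emph{semi-strictly quasi-convex} if $h(y)<h(x)$ implies $h<h(x)$ on $\oi{x,y}$. On the set $D$, the bifunction $f$
\begin{itemize}
\item is \emph{pseudo-monotone} if $f(x,y)\geq0$ implies $f(y,x)\leq0$;
\item is \emph{quasi-monotone} if $f(x,y)>0$ implies $f(y,x)\leq0$;
\item is \emph{properly quasi-monotone} if $\co(A)\subset\bigcup_{a\in A}F_a$ for all finite $A\subset D$, that is, if $x\notin\co(P_x)$ for all $x\in D$;
\item has the \emph{upper sign property} if $\oi{x,y}\cap P_x=\emptyset$ implies $f(x,y)\geq0$.
\end{itemize}

A set-valued map $S$ is \emph{lower semicontinuous} (lsc) if $\{x:S(x)\cap V\neq\emptyset\}$ is open for every open $V$. We call $K:C\tos C$ \emph{admissible} if
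\begin{itemize}
\item its values are non-empty, closed and convex;
\item it is lsc from the weak topology of $C$ to the given topology of $X$;
\item its graph is weakly closed, or else $X$ is a Fr\'echet space and $\fix(K):=\{x\in C:x\in K(x)\}$ is weakly closed.
\end{itemize}
If $C$ is compact, the two topologies agree on $C$, so (H1) implies admissibility.

Besides the theorems of Baire and Banach--Steinhaus, we use three classical results.

\begin{theorem}[Kakutani--Fan--Glicksberg, see \cite{GD}]\label{kak}
A set-valued self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are non-empty and convex.
\end{theorem}

\begin{theorem}[Michael \cite{M56,M66}]\label{mic}
Let $Y$ be a compact Hausdorff space, $E$ a Fr\'echet space and $S:Y\tos E$ a lsc map with non-empty closed convex values. Then $S$ has a continuous selection. If $Y$ is metrizable and $E$ is a separable Banach space, there are continuous selections $s_1,s_2,\dots$ such that $\{s_n(y):n\geq1\}$ is dense in $S(y)$ for every $y$.
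\end{theorem}

\begin{theorem}[Eberlein--\v Smulian--Kaplansky, see \cite{Fl}]\label{ang}
In a Fr\'echet space, every point of the weak closure of a relatively weakly compact set is the weak limit of a sequence in that set.
\end{theorem}

\section{Intersection and sign properties}\label{props}

We begin by limiting the number of points in the fip$^*$.

\begin{definition}
The bifunction $f$ has the \emph{fip$^*_k$} on $D$ if
\[
\co(A)\cap\bigcap_{a\in A}F_a\neq\emptyset
\]
for every non-empty $A\subset D$ with at most $k$ points. The fip$^*$ of \cite{CS} is the fip$^*_k$ for all $k$.
\end{definition}

Every quasi-monotone bifunction has the fip$^*_2$: it is non-positive on the diagonal, and one of $a,b$ belongs to $F_a\cap F_b$. The first bifunction of Example \ref{helly}, with $k=2$, has the fip$^*_2$ but is neither quasi-monotone nor properly quasi-monotone.

The next fact is essentially due to John \cite{J} and to Bianchi and Pini \cite[Theorem 2.1]{BP}. We include a proof which uses no topology.

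\begin{proposition}\label{john}
Suppose that every $F_x$ is convex. If $f$ has the fip$^*$ on $D$, or if $\dim D\leq n$ and $f$ has the fip$^*_{n+1}$ on $D$, then $f$ is properly quasi-monotone on $D$.
\end{proposition}
\begin{proof}
In view of Carath\'eodory's theorem, it suffices to show that the fip$^*_k$ gives $\co(A)\subset\bigcup_{a\in A}F_a$ whenever $1\leq|A|\leq k$. We use induction on $|A|$, the case $|A|=1$ being clear.

Take convex combinations $p=\sum\mu_aa\in\bigcap_{a\in A}F_a$ and $x=\sum\lambda_aa$. Let $\theta:=\min\{\lambda_a/\mu_a:\mu_a>0\}\in[0,1]$, attained at $b$. If $\theta=1$, then $x=p$. Otherwise $x=\theta p+(1-\theta)q$ with $q\in\co(A\setminus\{b\})$. By induction $q\in F_a$ for some $a\in A$, and then $x\in F_a$ by convexity.
\end{proof}

For $x\in D$ let
\[
B_x:=\{y\in D:~\Delta(x,y,z)\cap P_x\neq\emptyset\mbox{ for every }z\in D\}.
\]

\begin{definition}
On the set $D$, the bifunction $f$ has
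\begin{itemize}
\item the \emph{triangular upper sign property} if, for all $x,y,z\in D$,
\[
\bigl(f(w,x)\leq0\mbox{ for all }w\in\Delta(x,y,z)\bigr)~\Rightarrow~f(x,y)\geq0;
\]
in other words, if $f(x,y)<0$ implies $y\in B_x$;
\item the \emph{sign reversal property} if, for all $y,z\in D$ and $x\in\oi{y,z}$,
\[
f(x,y)<0~\Rightarrow~f(x,z)>0.
\]
\end{itemize}
\end{definition}

Sign reversal holds whenever each $f(x,\cdot)$ is semi-strictly quasi-convex and $f(x,x)=0$, since $f(x,y)<0$ and $f(x,z)\leq0$ would give $f(x,x)<0$. If $F_x$ is convex and contains $x$, then $\cone(F_x-x)=\bigcup_{t>0}t(F_x-x)$, and sign reversal yields
\begin{equation}\label{rev}
y\in D,\quad x-y\in\cone(F_x-x)\quad\Rightarrow\quad f(x,y)\geq0.
\end{equation}

The case $z=y$ of the triangular property is the upper sign property. The converse needs only closedness along segments, in either variable.

\begin{proposition}\label{tri}
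\begin{enumerate}
\item If $D\setminus P_x$ is radially closed, then $P_x\subset B_x$.
\item Suppose that $f$ has the upper sign property on $D$ and that, for each $x\in D$, one of the sets $D\setminus P_x$ and $\{y\in D:f(x,y)\geq0\}$ is radially closed. Then $f$ has the triangular upper sign property on $D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Suppose that $\Delta:=\Delta(x,y,z)$ misses $P_x$, and fix $c\in\Delta$. Note that $\oi{a,w}\subset\Delta$ for all $a\in[x,y]$ and $w\in\Delta$.

If $D\setminus P_x$ is radially closed, then $[x,y]$ misses $P_x$. This proves part 1 and the first case of part 2. In the second case, the upper sign property gives $f(x,w)\geq0$ for all $w\in\Delta$, in particular on $\oi{y,c}$. Hence $f(x,y)\geq0$.
\end{proof}

\section{The cones $Q_x$}\label{cones}

In this section $X$ is a Fr\'echet space, $\Int(D)\neq\emptyset$, and every $F_w$ is weakly sequentially closed in $D$. In particular $F_w$ is closed in $D$. We fix a decreasing base $(V_n)$ of open convex neighborhoods of $0$.

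The first lemma takes the place of (H3). Its use of uniform boundedness is modelled on the classical argument for local boundedness of monotone operators \cite{FHK}. Finite-dimensional results of automatic continuity in the same spirit appear in \cite{BPR,H}.

\begin{lemma}\label{key}
Let $x\in C$, $y\in B_x$ and $c\in\Int(D)$.
\begin{enumerate}
\item There is $d\in Q_x$ such that $X=\bigcup_{k\in\N}(Q_x-kd)$.
\item There are $u\in\Delta(x,y,c)$, a neighborhood $V$ of $0$ and a weak neighborhood $U$ of $x$ in $C$ such that
\[
u+V\subset x'+\overline{Q_{x'}}\quad\mbox{for all }x'\in U.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. Choose $w_0\in P_x\cap\oi{x,y}$ and $w_1\in P_x\cap\Delta(x,y,c)$, and put $d:=\frac12(w_0+w_1)-x\in Q_x$. The convex cone $H:=Q_x+\R d$ contains $\pm(w_0-x)$ and $\pm(w_1-x)$, hence also $\pm(y-x)$ and $\pm(c-x)$.

For $z\in D$, some $w\in P_x$ satisfies $w-x=\beta(y-x)+\gamma(z-x)$ with $\gamma>0$. So $z-x\in H$, and then $z-c\in H$. Thus $H$ contains the neighborhood $D-c$ of $0$, and $H=X$. Since $d\in Q_x$, part 1 follows.

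2. Let $A:=\co(P_x)$. The interval $I:=\{t\in\R:x+td\in A\}$ contains $1$, and $x+td\in\Delta(x,y,c)$ for $t$ near $1$. If $I=\{1\}$, put $u:=x+d$. Otherwise choose $u=x+td\in\Delta(x,y,c)$ with $t$ in the interior of $I$.

The cone $R:=\cone(A-u)=\bigcup_{s>0}s(A-u)$ satisfies $R+\R d\supset H=X$. If $I\neq\{1\}$, then $\pm d\in R$, so $R=X$. If $I=\{1\}$, then $td\in R$ only for $t=0$.

Suppose that no $U,V$ work for this $u$. Then $(x,0)$ lies in the weak closure of
\[
\{(x',1/n):~x'\in C,~u+V_n\not\subset x'+\overline{Q_{x'}}\}\subset C\times[0,1].
\]
Theorem \ref{ang}, applied in $X\times\R$, gives points $x_j\in C$ converging weakly to $x$ and points $u_j\to u$ with $u_j-x_j\notin\overline{Q_{x_j}}$. By separation there are $p_j\in X^*$ with $p_j\leq0$ on $Q_{x_j}$ and $p_j(u_j-x_j)>0$.

Each $w\in P_x$ belongs to $P_{x_j}$ for large $j$, because $F_w$ is weakly sequentially closed in $D$. Hence, for each $w\in A$,
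\begin{equation}\label{ev}
p_j(w-u)\leq p_j(x_j-u)<p_j(u_j-u)\quad\mbox{for large }j.
\end{equation}
We take $w=u$, discard finitely many terms and rescale, so that
\[
0\leq p_j(x_j-u)<p_j(u_j-u)=1\quad\mbox{for all }j.
\]
As $u_j-u\to0$, no subsequence of $(p_j)$ is equicontinuous. By the Banach--Steinhaus theorem, no subsequence is pointwise bounded. On the other hand, \eqref{ev} gives $\sup_jp_j(v)<\infty$ for every $v\in R$. Therefore $R\neq X$, and so $I=\{1\}$ and $u=x+d$.

For each $v\in X$ choose $\tau(v)\in\R$ with $v-\tau(v)d\in R$. Adding the inclusions for $v$ and $-v$ shows that $\tau(-v)=-\tau(v)$. Consequently
\begin{equation}\label{bd}
\sup_j|p_j(v)-p_j(d)\tau(v)|<\infty\quad\mbox{for every }v\in X.
\end{equation}
Since no subsequence of $(p_j)$ is pointwise bounded, $|p_j(d)|\to\infty$. By \eqref{bd}, $\tau$ is the pointwise limit of $p_j/p_j(d)$. Thus $\tau(d)=1$, and $\tau\in X^*$ by the Banach--Steinhaus theorem.

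By the same theorem and \eqref{bd}, the functionals $q_j:=p_j-p_j(d)\tau$ are equicontinuous, hence uniformly bounded on the bounded set $C-u$. So the sequence
\[
p_j(d)\,\tau(x_j-u)=p_j(x_j-u)-q_j(x_j-u)
\]
is bounded. This is impossible, because $\tau(x_j-u)\to\tau(-d)=-1$.
\end{proof}

We next describe what happens when $Q_x$ is dense. Observe first that, for any $X$ and $D$, the fip$^*_2$ implies
\begin{equation}\label{incl}
x\in F_x\quad\mbox{and}\quad Q_x\subset\cone(F_x-x)\quad\mbox{for all }x\in D.
\end{equation}
Indeed, for $w\in P_x$ there is a point of $[x,w]$ in $F_x\cap F_w$, and it differs from $x$ because $x\notin F_w$.

\begin{lemma}\label{dense}
Let $x\in C$ be such that $B_x\neq\emptyset$ and $Q_x$ is dense in $X$.
\begin{enumerate}
\item The bifunction $f$ is not properly quasi-monotone on $D$.
\item If $f$ has the fip$^*_2$ on $D$ and $F_x$ is convex, then $\cone(F_x-x)=X$.
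\end{enumerate}
\end{lemma}
\begin{proof}
1. The sets $P^m:=\{w\in D:F_w\cap(x+V_m)=\emptyset\}$ increase to $P_x\neq\emptyset$, so the cones $Q^m:=\cone(P^m-x)$ increase to $Q_x$. By part 1 of Lemma \ref{key} and Baire's theorem, some $\overline{Q^m}$ has interior points. By density there is $q=t(a-x)$, with $t>0$ and $a\in\co(P_x)$, such that $-q\in\overline{Q^m}$. Increasing $m$, we may assume that $a\in\co(P^m)$.

If $f$ were properly quasi-monotone, then $\co(P^m)\subset\bigcup_{w\in P^m}F_w$ would miss $x+V_m$. Some $\ell\in X^*$ would then satisfy $\ell\geq1$ on $\co(P^m)-x$. This gives both $\ell(q)>0$ and $\ell(-q)\geq0$, a contradiction.

2. By \eqref{incl} and part 1 of Lemma \ref{key}, $X=\bigcup_{k,m\geq1}\bigl(m(F_x-x)-kd\bigr)$. So $\Int(\overline{F_x})\neq\emptyset$ by Baire's theorem. This set lies in $\Int(\overline D)=\Int(D)$, hence in $\overline{F_x}\cap D=F_x$. Thus the convex set $\cone(F_x-x)$ has interior points. It is dense by \eqref{incl}, so it equals $X$.
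\end{proof}

\section{Quasi-equilibrium problems}\label{qep}

We return to a general space $X$. A point $x\in\fix(K)$ is called \emph{interior} if $X$ is a Fr\'echet space and $K(x)\cap\Int(D)\neq\emptyset$. Our standing assumptions are:
\begin{enumerate}
\item[(A1)] $K:C\tos C$ is admissible;
\item[(A2)] $F_x$ is weakly sequentially closed in $D$ for every $x\in D$;
\item[(A3)] if $x\in\fix(K)$ is not interior, $y\in K(x)$ and $(y,x)\in\overline M$, then $(y,x)\in M$.
\end{enumerate}
Here $M$ is the set in (H3), and its closure refers to the given topology in the first variable and the weak topology in the second. If $X$ is a Fr\'echet space and $C\subset\Int(D)$, then every fixed point is interior and (A3) is void.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, and let $f$ be properly quasi-monotone on $D$. (The latter holds if $f$ has the fip$^*$ on $D$ and the sets $F_x$ are convex.)
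\begin{enumerate}
\item If $f$ has the triangular upper sign property on $D$, then \eqref{QEP} has a solution.
\item If $D\setminus P_x$ is radially closed for every $x\in D$, then \eqref{MQEP} has a solution.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{two}
Assume {\rm(A1)--(A3)}. Suppose that the sets $F_x$ are convex and that $f$ has the fip$^*_2$, the triangular upper sign property and the sign reversal property on $D$. Then \eqref{QEP} has a solution in each of the following cases:
\begin{enumerate}
\item every fixed point of $K$ is interior;
\item $C$ is compact and metrizable and, for each $x\in\fix(K)$, either $K(x)$ is finite-dimensional or $\{y\in K(x):f(x,y)\geq0\}$ is closed.
\end{enumerate}
\end{theorem}

Both theorems rest on the following alternative. The idea of using only the closedness of $\fix(K)$ comes from Cubiotti \cite{Cu}, and the averaging of selections from Michael \cite{M56}.

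\begin{proposition}\label{alt}
Assume {\rm(A1)--(A3)}, and suppose that $K(x)\cap B_x\neq\emptyset$ for every $x\in\fix(K)$. Then there is $\bar x\in\fix(K)$ for which one of the following holds:
\begin{enumerate}
\item[\rm(I)] $X$ is a Fr\'echet space, $\Int(D)\neq\emptyset$ and $Q_{\bar x}$ is dense in $X$;
\item[\rm(II)] some fixed point of $K$ is not interior, $\bar x\in\co(P_{\bar x})$ and $K(\bar x)-\bar x\subset Q_{\bar x}$.
\end{enumerate}
If $C$ is compact and metrizable, then $\bar x$ can be chosen so that, in addition,
\[
E:=\{y\in K(\bar x):~\bar x-y\in\cone(K(\bar x)-\bar x)\}
\]
is dense in $K(\bar x)$.
\end{proposition}
\begin{proof}
Throughout the proof $C$ carries the weak topology.

\emph{Step 1: local data.} For each $x\in\fix(K)$ there are $u\in K(x)$, an open convex neighborhood $O$ of $0$ in $X$ and an open neighborhood $U$ of $x$ in $C$ such that, for all $x'\in U$,
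\begin{align}
u+3O&\subset x'+\overline{Q_{x'}}&&\mbox{if $x$ is interior},\label{la}\\
(u+3O)\cap C&\subset P_{x'}&&\mbox{otherwise}.\label{lb}
\end{align}
To see this, take $y\in K(x)\cap B_x$. In the first case apply Lemma \ref{key} with $c\in K(x)\cap\Int(D)$, noting that $\Delta(x,y,c)\subset K(x)$. In the second case take $u\in\oi{x,y}\cap P_x$; then $(u,x)\notin\overline M$ by (A3). As $K$ is lsc, we may also require that $K(x')\cap(u+O)\neq\emptyset$ for $x'\in U$.

The compact set $\fix(K)$ is covered by finitely many of these neighborhoods, with data $(x_i,u_i,O_i,U_i)$, $1\leq i\leq m$. Put $U_0:=C\setminus\fix(K)$, $u_0:=0$ and $O_0:=X$. Let $\lambda_0,\dots,\lambda_m$ be a continuous partition of unity on $C$ with compact supports $C_i\subset U_i$.

\emph{Step 2: a fixed point.} For each $i$ there is a map $S_i:C_i\tos C$ with closed graph and non-empty convex values such that
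\[
S_i(x)\subset K(x)\cap(u_i+\overline{O_i})\subset u_i+2O_i.
\]
If the graph of $K$ is weakly closed, take $S_i(x):=K(x)\cap(u_i+\overline{O_i})$, since closed convex sets are weakly closed. Otherwise $X$ is a Fr\'echet space, and we take a continuous selection of the lsc map $x\mapsto\overline{K(x)\cap(u_i+O_i)}$, given by Theorem \ref{mic}.

If $C$ is compact and metrizable in the given topology, we modify these maps. In this case $C$ is affinely homeomorphic to a compact convex subset of $\ell^2$. Theorem \ref{mic} therefore gives continuous selections $s_n$ of $K$ whose values are dense in each $K(x)$, and $s:=\sum_{n\geq1}2^{-n}s_n$ is again a continuous selection. Choose $\varepsilon\in\oi{0,1}$ with $\varepsilon(C-C)\subset\bigcap_iO_i$, and replace each $S_i$ by $(1-\varepsilon)S_i+\varepsilon s$.

In all cases $S_i(x)\subset K(x)\cap(u_i+3O_i)$. Define
\[
S(x):=\sum_{i:\,\lambda_i(x)>0}\lambda_i(x)S_i(x)\subset K(x).
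\]
Its values are non-empty and convex. Its graph is the image of the compact set
\[
\{(x,z_0,\dots,z_m)\in C^{m+2}:~\mbox{for each $i$, $\lambda_i(x)=0$ or $(x,z_i)$ is in the graph of $S_i$}\}
\]
under the continuous map $(x,z_0,\dots,z_m)\mapsto(x,\sum_i\lambda_i(x)z_i)$, so it is closed.

By Theorem \ref{kak}, $S$ has a fixed point $\bar x$. Then $\bar x\in\fix(K)$, so $J:=\{i:\lambda_i(\bar x)>0\}$ does not contain $0$. Moreover
\begin{equation}\label{comb}
\bar x=\sum_{i\in J}\lambda_i(\bar x)z_i,\quad\mbox{with }z_i\in K(\bar x)\cap(u_i+3O_i)\mbox{ and }\bar x\in U_i\mbox{ for }i\in J.
\end{equation}

In the metrizable case $\bar x\in(1-\varepsilon)K(\bar x)+\varepsilon s(\bar x)$. Hence, for each $n$, we can write $\bar x=\alpha s_n(\bar x)+(1-\alpha)v$ with $\alpha=\varepsilon2^{-n}$ and $v\in K(\bar x)$. This shows that $s_n(\bar x)\in E$, so $E$ is dense in $K(\bar x)$.

\emph{Step 3: the alternative.} By \eqref{la} and \eqref{lb}, $z_i-\bar x\in\overline{Q_{\bar x}}$ for all $i\in J$. Suppose that $x_i$ is interior for some $i\in J$. Then this $z_i-\bar x$ lies in $\Int(\overline{Q_{\bar x}})$, and by \eqref{comb} so does $0$. As $\overline{Q_{\bar x}}$ is a cone, (I) holds.

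Otherwise \eqref{lb} applies to every $i\in J$, so $z_i\in P_{\bar x}$ and $\bar x\in\co(P_{\bar x})$. Let $v\in K(\bar x)$. For small $t>0$ the points $z_i+t(v-z_i)$ also lie in $P_{\bar x}$, by \eqref{lb}. Their combination with weights $\lambda_i(\bar x)$ is $\bar x+t(v-\bar x)$. Thus $v-\bar x\in Q_{\bar x}$, and (II) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The statement in parentheses is Proposition \ref{john}. Suppose that the problem under consideration has no solution. Then $K(x)\cap B_x\neq\emptyset$ for every $x\in\fix(K)$: in case 1 by definition, and in case 2 by part 1 of Proposition \ref{tri}. So Proposition \ref{alt} applies. But (I) is excluded by part 1 of Lemma \ref{dense}, and (II) by proper quasi-monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Suppose that there is no solution. As before, Proposition \ref{alt} provides a point $\bar x$. We reach a contradiction by showing that $\bar x$ solves \eqref{QEP}. Under (I) this follows from part 2 of Lemma \ref{dense} and \eqref{rev}.

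Under (II) we are in case 2. For $y\in E$, inclusion \eqref{incl} gives
\[
\bar x-y\in\cone(K(\bar x)-\bar x)\subset Q_{\bar x}\subset\cone(F_{\bar x}-\bar x),
\]
so $f(\bar x,y)\geq0$ by \eqref{rev}. If $\{y\in K(\bar x):f(\bar x,y)\geq0\}$ is closed, we conclude by the density of $E$.

Otherwise $K(\bar x)$ is finite-dimensional. With $T:=\cone(K(\bar x)-\bar x)$, the set $L:=T\cap(-T)$ is a finite-dimensional subspace, and $E=K(\bar x)\cap(\bar x+L)$. Hence $E$ is closed, and so $E=K(\bar x)$.
\end{proof}

Two known results follow in stronger form.

\begin{corollary}[Theorem 5.1 in \cite{CS}, and its two-point version]\label{cs}
Let $C$ be compact and assume {\rm(H1)--(H4)}. Then \eqref{QEP} has a solution. The fip$^*$ can be replaced by the fip$^*_2$ together with sign reversal if $C$ is finite-dimensional, or if $C$ is metrizable and each $f(x,\cdot)$ is upper semicontinuous on $C$.
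\end{corollary}
\begin{proof}
Take $D=C$. Then (H1) gives (A1), and (H3) gives (A2) and (A3). By (H3) the sets $C\setminus P_x$ are closed, so Proposition \ref{tri} gives the triangular upper sign property. Apply Theorems \ref{main} and \ref{two}.
\end{proof}

\begin{corollary}[extends Theorem 4.5 in \cite{ACI}]
Let $X$ be a Fr\'echet space, and let $f$ be properly quasi-monotone with the upper sign property on $X$. Suppose that, for each $x$, the set $\{y:f(x,y)\leq0\}$ is weakly sequentially closed and $\{y:f(y,x)\leq0\}$ is radially closed. Then \eqref{QEP} has a solution for every admissible $K$.
\end{corollary}
\begin{proof}
Apply Proposition \ref{tri} and Theorem \ref{main} with $D=X$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Compared with \cite{ACI}, the last corollary removes finite dimension, semi-strict quasi-convexity and the condition $\Int(K(x))\neq\emptyset$.
\item The proof of Theorem \ref{two} obtains a solution from a failure of proper quasi-monotonicity. For quasi-monotone operators and a fixed constraint set this idea is due to Aussel and Hadjisavvas \cite{AH}; see \cite{AC} for moving constraints. Here $f$ need not be quasi-monotone.
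\item The papers \cite{CHS,CZ} also treat unbounded and non-self constraint maps, which we do not consider.
\end{enumerate}
\end{remark}

We turn to necessity. The next theorem shows that, in a classical class of bifunctions, the triangular property is exactly what must replace (H3).

\begin{theorem}\label{exact}
Let $D$ be an open convex subset of a Fr\'echet space. Suppose that, on $D$, the bifunction $f$ is pseudo-monotone, has the upper sign property, and is lower semicontinuous and semi-strictly quasi-convex in its second variable. The following are equivalent:
\begin{enumerate}
\item $f$ has the triangular upper sign property on $D$;
\item \eqref{QEP} has a solution for every non-empty weakly compact convex $C\subset D$ and every admissible $K$;
\item the same holds whenever $\dim C\leq2$ and the values of $K$ are segments.
\end{enumerate}
\end{theorem}
\begin{proof}
Pseudo-monotonicity gives the fip$^*_2$ and $f(x,x)\leq0$. The upper sign property then gives $f(x,x)=0$, so sign reversal holds. Each $F_x$ is convex and closed in $D$, hence weakly closed in $D$. Thus 1 implies 2 by Theorem \ref{two}. Clearly 2 implies 3.

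Suppose that 1 fails, so that $f(x,y)<0$ and some $\Delta:=\Delta(x,y,z)$ misses $P_x$. The upper sign property gives $f(x,\cdot)\geq0$ on $\Delta$. If $f(x,w)=0$ for some $w\in\Delta$, semi-strict quasi-convexity would give $f(x,\cdot)<0$ on $\oi{w,y}\subset\Delta$. Hence $f(x,w)>0$ for all $w\in\Delta$, and pseudo-monotonicity yields $f(w,x)<0$.

Let $C:=\co\{x,y,z\}$ and $c\in\Delta$. Take a continuous function $\rho:C\to[0,1]$ which vanishes exactly at $x$. The map
\[
K(w):=[x,\,y+\rho(w)(c-y)]
\]
is admissible. The point $x$ is not a solution, since $y\in K(x)$. Any other fixed point $w$ lies in $\Delta$, and it is not a solution since $x\in K(w)$. So 3 fails.
\end{proof}

For the Minty problem we obtain an analogue of the characterizations in \cite{BP,J} which needs no convexity of the sets $F_x$.

\begin{theorem}
Let $D$ be an open convex subset of a Fr\'echet space. Assume {\rm(A2)} and that every $D\setminus P_x$ is radially closed. Then \eqref{MQEP} has a solution for every non-empty weakly compact convex $C\subset D$ and every admissible $K$ if and only if $f$ is properly quasi-monotone on $D$.
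\end{theorem}
\begin{proof}
Sufficiency is part 2 of Theorem \ref{main}. Conversely, suppose that $x\in C:=\co(A)$ for a finite set $A\subset P_x$. Fix an inner product on the span of $A$. By (A2) there is $\varepsilon>0$ such that $A\subset P_w$ whenever $w\in C$ and $|w-x|^2\leq\varepsilon$. Put
\[
K(w):=\{z\in C:~\langle z-x,w-x\rangle\leq\varepsilon\}.
\]
This map is closed. It is lsc because each $z\in K(w)$ is a limit of points of $\oi{x,z}$, and these satisfy the inequality strictly. Every $K(w)$ meets $A$, since $x\in\co(A)$. Every fixed point $w$ satisfies $|w-x|^2\leq\varepsilon$, so $K(w)$ meets $P_w$. Hence \eqref{MQEP} has no solution.
\end{proof}

The following examples show that the additional assumptions in Theorem \ref{two} cannot be omitted.

\begin{example}\label{helly}\rm
Fix $k\geq2$. Let $D=C$ be a compact convex subset of $[0,1]^\Gamma\subset\R^\Gamma$, and let $K\equiv C$. Given a continuous function $\varphi$ on $[0,1]$ with $0\leq\varphi(t)\leq t/k$, put
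\[
F_x:=\{y\in C:~y_\gamma\geq\varphi(x_\gamma)\mbox{ for all }\gamma\in\Gamma\}.
\]
Suppose that for each $x\in C$ we have a non-empty set $N_x\subset\{y\in F_x:x\notin F_y\}$. Let $f(x,\cdot)$ equal $-1$ on $N_x$, $0$ on $F_x\setminus N_x$, and $1$ elsewhere.

Then (H1), (H3) and (H4) hold. The barycenter of $A$ verifies the fip$^*_k$. The upper sign property holds because $N_x\subset P_x$ and $P_x$ is open in $C$. Yet \eqref{QEP} has no solution. We make three choices of the data.
\begin{enumerate}
\item Let $C$ be the standard $k$-dimensional simplex in $\R^{k+1}$, and let $\varphi(t):=\min\{t,2t^2\}/k$. Given $x$, let $x_i$ be a smallest coordinate. Define $y\in C$ by $y_j:=\varphi(x_j)$ for $j\neq i$. Then
\[
y_i\geq1-\frac{1-x_i}{k}\geq kx_i.
\]
The first inequality is strict if $x$ is the barycenter of $C$, and the second is strict otherwise. Also $y_i\geq1/2$. Hence $y\in F_x$ and $\varphi(y_i)=y_i/k>x_i$, and we take $N_x:=\{y\}$.

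So, without sign reversal, $k$ points do not suffice in dimension $k$. By Proposition \ref{john} and Theorem \ref{main}, $k+1$ points do.

\item Let $\Gamma=\N$, $C:=\{x\geq0:\sum_nx_n\leq1\}$ and $\varphi(t):=t/k$. Given $x$, choose distinct indices $n_j$ with $x_{n_j}\leq4^{-j}$ for $j\geq1$. Let $z_{n_j}:=2^{-j}$, with the other coordinates of $z$ equal to $0$. Then $y:=(x+z)/2\in F_x$, and $y\leq\lambda x$ holds for no $\lambda>0$. Hence $x\notin F_y$, and $x\in\oi{y,v}$ for no $v\in C$. With $N_x:=\{y\}$, sign reversal holds.

So on a metrizable compact set no fixed number of points suffices without a further condition such as the one in case 2 of Theorem \ref{two}.

\item Let $\Gamma$ be uncountable, $C:=\{x\geq0:\sum_\gamma x_\gamma\leq1\}$ and $\varphi(t):=\max\{t-\frac14,0\}/k$. Given $x$, choose $\delta\in\Gamma$ with $x_\delta=0$, and put
\[
N_x:=\{y\in C:~y_\delta>\tfrac14,\mbox{ and }y_\gamma>\varphi(x_\gamma)\mbox{ whenever }x_\gamma>\tfrac14\}.
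\]
This set is open in $C$, lies in $F_x$, and contains $(x+e_\delta)/2$, where $e_\delta$ is the unit vector. For $y\in N_x$, the coordinate $\delta$ shows that $x\notin F_y$ and that $x\in\oi{y,v}$ for no $v\in C$.

So sign reversal holds and $\{y\in C:f(x,y)\geq0\}$ is closed. Metrizability therefore cannot be dropped.
\end{enumerate}
\end{example}

Finally, both requirements in the definition of an interior fixed point matter.

\begin{example}\rm
In both cases below $f(x,y)=h(y)-h(x)$ on $D$, with $h$ convex and lower semicontinuous, hence continuous on segments. All the assumptions of Theorem \ref{main} other than (A3) hold.
\begin{enumerate}
\item Let $D=C:=\{x\in\R^3:x_1^2\leq x_2\leq1,~0\leq x_3\leq1\}$. Put $q(x):=x_1^2/x_2$, with $q(x):=0$ if $x_2=0$, and
\[
h(x):=\max\{-x_3,\,x_3+2q(x)-2\},\qquad K(x):=\{(x_3,x_3^2)\}\times[0,1].
\]
On $K(x)$ we have $h(y)=y_3$ if $x_3>0$, and $h(y)=-y_3$ if $x_3=0$. So there is no solution. Here the values of $K$ lie in the boundary of $D$.

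\item Let $D=X$ be the Hilbert space $\R\times L^2(0,\infty)$ with its weak topology. Let $C$ be the closed unit ball and $h:=\|\cdot\|^2$. The curve given by $g_s:=s^{-1/2}\chi_{[0,s]}$ for $s>0$ and $g_0:=0$ is weakly continuous. Hence
\[
K(t,v):=[(1,0),(0,g_{|t-1/2|})]
\]
is admissible. The point of least norm in $K(t,v)$ has first coordinate $1/2$ if $t\neq1/2$, and $0$ if $t=1/2$. So there is no solution. Here $D$ is open, but $X$ is not a Fr\'echet space.
\end{enumerate}
\end{example}

\section{Applications}\label{appl}

\subsection{Quasi-optimisation}

Given $h:X\to\R$, the \emph{quasi-optimisation problem} asks for a point $x\in K(x)$ which minimizes $h$ on $K(x)$. For continuous quasi-convex $h$ and compact $C$, existence is proved in \cite{AC,CS}. We can determine exactly which discontinuities are allowed for a semi-strictly quasi-convex objective.

\begin{corollary}
Let $X$ be a Fr\'echet space and let $h:X\to\R$ be lower semicontinuous and semi-strictly quasi-convex. The quasi-optimisation problem has a solution for every non-empty weakly compact convex $C$ and every admissible $K$ if and only if, whenever $h(y)<h(x)$, every triangle $\Delta(x,y,z)$ contains a point $w$ with $h(w)<h(x)$.
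\end{corollary}
\begin{proof}
The bifunction $f(x,y):=h(y)-h(x)$ is pseudo-monotone, and it has the upper sign property by semi-strict quasi-convexity. Apply Theorem \ref{exact} with $D=X$.
\end{proof}

Both possibilities occur in $\R^2$. Let $h(x)=x_2$ on the closed unit disc and $h(x)=1+|x|$ outside it. If $h(y)<h(x)$, then $(x+y)/2$ is an interior point of $\{h<h(x)\}$, so the condition holds. Assumption (H3) fails whenever the disc lies in $\Int(C)$.

On the other hand, let $h(x)=\arctan x_2$ for $x_1\leq0$ and $h(x)=2+x_1$ for $x_1>0$. Then the condition fails at $x=(0,1)$, $y=(0,0)$, $z=(1,0)$.

\subsection{Generalized Nash equilibrium problem}

Consider $p$ players. Player $\nu$ has a non-empty weakly compact convex strategy set $C_\nu$ in a Fr\'echet space $X_\nu$, and a cost function $\theta_\nu$ on $X:=\prod_\nu X_\nu$. Given the strategies $x^{-\nu}$ of the others, the player must choose in $K_\nu(x^{-\nu})\subset C_\nu$. An \emph{equilibrium} is a point $x$ such that each $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ on $K_\nu(x^{-\nu})$.

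Put $C:=\prod_\nu C_\nu$ and $K(x):=\prod_\nu K_\nu(x^{-\nu})$. As in \cite{CS}, we use the following form of the Nikaid\^o--Isoda function \cite{NI}:
\[
f_0(x,y):=\sum_{\nu=1}^p\bigl(\theta_\nu(y)-\theta_\nu(x^\nu,y^{-\nu})\bigr).
\]

\begin{corollary}
Suppose that $K$ is admissible, that each $\theta_\nu$ is convex in the variable of player $\nu$, and that $\{y\in X:f_0(x,y)\leq0\}$ is weakly sequentially closed for every $x\in X$. Then the game has an equilibrium.
\end{corollary}
\begin{proof}
The function $f_0(\cdot,y)$ is concave and finite, and it vanishes at $y$. Hence $f_0$ is properly quasi-monotone, and $f_0(\cdot,y)$ is continuous on lines. Part 2 of Theorem \ref{main}, with $D=X$, gives $\bar x\in K(\bar x)$ such that $f_0(y,\bar x)\leq0$ for all $y\in K(\bar x)$. Taking $y=(y^\nu,\bar x^{-\nu})$ with $y^\nu\in K_\nu(\bar x^{-\nu})$, we get $\theta_\nu(\bar x)\leq\theta_\nu(y^\nu,\bar x^{-\nu})$.
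\end{proof}

\end{document}
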